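# The Average Data Rate of a Single-Input Linear Plant with Non-Gaussian Disturbances and Known Delay Is Within 1.23 Bits of Directed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant with one control input is controlled over an error-free binary channel whose delay is constant, or bounded and known in advance. For white Gaussian disturbances, a scalar sensor and constant delay, Barforooshan, Derpich, Stavrou and Østergaard showed that dithered coding comes within 1.254 bits per sample of the directed-information lower bound. We lower this gap to 1.23 bits while removing the Gaussian assumption, the restriction to a scalar sensor, and the dither. The plant need only be stabilizable, and the disturbance may be any process with a known law and bounded second moments. Performance is the long-run average quadratic cost, stability means bounded second moments, and the scheme is time-varying. No constant below 1 bit is valid for this class of systems. The same method shows that every stationary real source of finite variance has a deterministic zero-delay prefix-free code within 1.23 bits of its quadratic rate-distortion function.

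**Index Terms:** Networked control systems, data rate constraints, time delay, non-Gaussian disturbances, zero-delay source coding.

## I. Introduction

The average length of the words sent around a feedback loop is at least the directed information rate from the sensor to the actuator [3], [4]. This bound is useful for design to the extent that actual codes approach it.

For Gaussian plants the loss is known to be small. Silva *et al.* [2] obtained a gap of 1.254 bits per sample for scalar input and output, and Barforooshan *et al.* [1] proved the same gap for a channel with constant delay. Multivariable and time-invariant constructions appear in [5] and [6]. These proofs start from an optimal linear Gaussian test channel and replace its noise by the error of a dithered quantizer. They therefore need Gaussian disturbances, as well as randomness shared by the encoder and the decoder.

Other disturbances have been treated by different methods. Kostina and Hassibi [7] consider fully observed plants with i.i.d. noise having a smooth density. Their quantizers use no dither, and their gap depends on the smoothness of the density. Atay, Chandrasekaran and Kostina [8] cover general nonlinear systems over a horizon $n$. Their gap is $\log_2(F+3.4)+2+1/n$, where $F$ is the lower bound, so it exceeds 3.76 bits and grows with the rate. In source coding, Ziv [9] showed that the entropy rate of a dithered uniform quantizer is within about 0.754 bits of the optimum for every source; see also [10]. The usual one-bit allowance for a zero-delay prefix-free code turns this into about 1.754 bits.

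Our main result, Theorem 3, gives a gap of 1.23 bits without shared randomness. It holds for every stabilizable single-input linear plant, every known disturbance law with bounded second moments, and every bounded delay sequence known in advance. Cost is averaged over time, and stability is mean-square boundedness. We also show that the best constant for this class is at least 1.

The proof reduces control to zero-delay coding of one scalar signal. Following Ziv, it then compares a uniform quantizer with an arbitrary competing reproduction. The new step is to bound the quantization loss and the prefix-coding loss together. We show that a Huffman code has large redundancy only when two independent source samples often fall in the same cell. In that situation the decoder can do substantially better than the cell midpoint, and the saving in distortion offsets much of the redundancy.

Section II fixes notation and Section III states the problem. Sections IV and V treat the lower and upper bounds. Section VI gives an example, and Section VII concludes. The longer proofs are in the Appendix.

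## II. Notation

We write $\log$ for the binary logarithm and $\ln$ for the natural one. For a signal $\beta$, we put $\beta^k=(\beta(0),\dots,\beta(k))$, which is empty if $k<0$. The Euclidean norm is $|\cdot|$, and $|x|_X^2=x^TXx$. The length of a binary word $c$ is $\ell(c)$, and $t^+=\max\{t,0\}$.

Entropy, differential entropy and mutual information are denoted by $H$, $\mathsf h$ and $I$, and $H_b$ is the binary entropy function. For a probability mass function (pmf) $P$, let

$$p_{\max}(P)=\max_jP(j),\qquad \kappa(P)=\sum_jP(j)^2 .$$

Throughout, $\lambda_*=3\log e$.

## III. Problem Formulation

The plant is

$$
\begin{aligned}
x(k+1)&=Ax(k)+B_1w(k)+B_2u(k),\\
z(k)&=C_1x(k)+D_{11}w(k)+D_{12}u(k),\\
y(k)&=C_2x(k)+D_{21}w(k).
\end{aligned}\tag{1}
$$

The control input $u$ is scalar. The state $x$, disturbance $w$, performance output $z$ and measurement $y$ have arbitrary finite dimensions.

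**Assumption 1.** The pair $(A,B_2)$ is stabilizable. The joint law of $(x(0),w)$ is known, $\mathbf E|x(0)|^2<\infty$, and $\sup_k\mathbf E|w(k)|^2<\infty$.

The disturbance may thus be dependent over time, nonstationary, or without a density.

At time $k$ the encoder sends a binary word $y_q(k)$, which arrives at time $k+h(k)$.

**Assumption 2.** The delays $h(k)\in\{0,\dots,h_{\max}\}$ form a deterministic sequence known to the designer.

Let $\mathcal S_k=\{i\ge0:i+h(i)\le k\}$ and $l_k=\max\mathcal S_k$, with $l_k=-1$ if $\mathcal S_k$ is empty. Then $l_k$ is nondecreasing and $k-h_{\max}\le l_k\le k$. Words may arrive out of order. The constant-delay channel of [1] is the case $h(k)\equiv h$.

Let $\eta$ be side information independent of $(x(0),w)$. A *coding scheme* consists of measurable maps

$$y_q(k)=\mathcal E_k(y^k,\eta),\qquad u(k)=\mathcal D_k\big((y_q(i))_{i\in\mathcal S_k},\eta\big),$$

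where $y_q(k)$ belongs to a prefix-free set determined by $(y_q^{k-1},\eta)$. The set consisting only of the empty word is allowed. The scheme is *deterministic* if it does not use $\eta$. Its average data rate is

$$\mathcal R=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbf E\,\ell(y_q(k)).$$

A *policy* is any sequence of measurable maps $u(k)=\mathcal K_k(y^{l_k},\eta)$. Every coding scheme defines a policy. A policy is *stabilizing* if $\sup_k\mathbf E(|x(k)|^2+u(k)^2)<\infty$. Its cost and directed information rate are

$$J=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbf E|z(k)|^2,\qquad 
I_\infty=\limsup_{n\to\infty}\frac1n\sum_{k<n}I(y^{l_k};u(k)\mid u^{k-1}).$$

Let $D_{\inf}$ be the infimum of $J$ over stabilizing policies. For $D\in(D_{\inf},\infty)$, define

$$
\begin{aligned}
\mathcal R(D)&=\inf\{\mathcal R:\text{ stabilizing coding schemes with }J\le D\},\\
\mathcal I(D)&=\inf\{I_\infty:\text{ stabilizing policies with }J\le D\}.
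\end{aligned}
$$

## IV. Lower Bound Problem

Let $\bar x$ and $\bar y$ be the state and measurement processes of (1) when $u\equiv0$. The difference $y(k)-\bar y(k)$ is a linear function of $u^{k-1}$. By induction, policies are therefore exactly the rules that make $u(k)$ a function of $(\bar y^{l_k},\eta)$.

The following converse is standard [1]–[4]. We include the proof because identity (2) is needed later.

**Theorem 1.** Under Assumptions 1 and 2, every policy satisfies

$$\sum_{k<n}I(y^{l_k};u(k)\mid u^{k-1})=I(\bar y;u^{n-1}).\tag{2}$$

Moreover, $\mathcal R(D)\ge\mathcal I(D)$.

*Proof.* Given $u^{k-1}$, the variables $y^{l_k}$ and $\bar y^{l_k}$ determine each other. Also, $u^k$ is conditionally independent of $\bar y$ given $\bar y^{l_k}$. The $k$-th summand thus equals $I(\bar y;u(k)\mid u^{k-1})$, and the chain rule gives (2). For a coding scheme,

$$I(\bar y;u^{n-1})\le I(\bar y;y_q^{n-1}\mid\eta)\le\sum_{k<n}H(y_q(k)\mid y_q^{k-1},\eta)\le\sum_{k<n}\mathbf E\,\ell(y_q(k)),$$

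where the last step uses Kraft's inequality. ∎

## V. Upper Bound Problem

We first replace the control objective by the task of tracking a scalar signal that the control does not affect. A superscript $\pi$ marks signals generated by a policy $\pi$.

**Lemma 1.** Let Assumptions 1 and 2 hold, and let $\pi$ be a stabilizing policy with $J(\pi)<D$. There exist $\epsilon>0$, a causal invertible change of variables

$$v(k)=Wu(k)+(\text{a linear function of }u^{k-1}),\qquad W>0,$$

and square-integrable real variables $s(k)$, each a function of $\bar y^{l_k}$, with the following properties.

1. The sequence $d_k=\epsilon+\mathbf E(s(k)-v^\pi(k))^2$ is bounded.
2. A policy is stabilizing and has $J\le D$ whenever

$$\sup_k\mathbf E(s(k)-v(k))^2<\infty,\qquad\sum_{k<n}\mathbf E(s(k)-v(k))^2\le\sum_{k<n}d_k+o(n).\tag{3}$$

*Proof.* See Appendix A. ∎

Next we bound the redundancy of a prefix-free code in terms of the collision probability $\kappa$. Define

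$$\phi(p)=\tfrac52-2p-H_b(p),\qquad
\Phi(p)=\begin{cases}\frac14,&0\le p\le\frac23,\\[2pt] \max\{\frac14,\phi(p)\},&\frac23<p\le1.\end{cases}$$

Since $\phi$ is convex and $\phi(2/3)<1/4$, the function $\Phi$ is convex on $[0,1]$.

**Lemma 2.** Let $P$ be a pmf of finite entropy on a countable set, and let $\delta>0$. There is a prefix-free code for the support of $P$, with nonempty words, whose mean length is at most

$$H(P)+\tfrac12\kappa(P)+\Phi(p_{\max}(P))+\delta .$$

*Proof.* See Appendix B. ∎

The next two lemmas control the two redundancy terms. Let $S$ and $V$ be square-integrable real variables with any joint law. For $\xi\in[0,1)$, let $Y_\xi$ be the point of $\xi+\mathbb Z$ nearest to $S$, with ties rounded up, and let $P_\xi$ be its pmf.

**Lemma 3.** We have

$$\int_0^1\big[H(Y_\xi\mid V)+\Phi(p_{\max}(P_\xi))\big]d\xi\le\lambda_*\mathbf E(S-V)^2+0.6751 .$$

*Proof.* See Appendix C. ∎

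**Lemma 4.** There is a measurable function $\psi$ such that

$$\int_0^1\big[\tfrac12\kappa(P_\xi)+\lambda_*\mathbf E(S-\psi(Y_\xi))^2\big]d\xi\le0.5532 .$$

*Proof.* See Appendix D. ∎

Together they give the inequality that is applied at each time step.

**Lemma 5.** For every $\lambda>0$ there is a deterministic uniform quantizer of step $\sqrt{\lambda_*/\lambda}$, with index $q=q(S)$, and a prefix-free code $c(q)$ with nonempty words, such that

$$\mathbf E\,\ell(c(q))+\lambda\mathbf E\big(S-\mathbf E[S\mid q]\big)^2\le I(q;V)+\lambda\mathbf E(S-V)^2+1.2285 .\tag{4}$$

*Proof.* By scaling we may take $\lambda=\lambda_*$. Adding Lemmas 3 and 4, we find an offset $\xi$ at which the sum of the two integrands is at most $\lambda_*\mathbf E(S-V)^2+1.2283$. Let $q=Y_\xi-\xi$, and apply Lemma 2 with $\delta=0.0002$. Then (4) follows because $H(q)=I(q;V)+H(q\mid V)$ and the conditional mean has no larger mean-square error than $\psi(Y_\xi)$. ∎

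The right side of (4) contains $I(q;V)$ rather than the larger quantity $I(S;V)$. This allows the inequality to be summed over time for a source with arbitrary memory.

A *deterministic zero-delay code* for a source $s$ produces at time $k$ a nonempty word $c(k)$. This word is a function of $s^k$ and lies in a prefix-free set determined by $c^{k-1}$. The reproduction $\hat s(k)$ is a function of $c^k$.

**Theorem 2.** Let $s(k),v(k)$, $k\ge0$, be square-integrable real variables with any joint law. Suppose that $d_k\ge\mathbf E(s(k)-v(k))^2$ and $0<\underline d\le d_k\le\bar d<\infty$. There is a deterministic zero-delay code whose errors $m_k=\mathbf E(s(k)-\hat s(k))^2$ are bounded and which satisfies, for all $n$,

$$\sum_{k<n}m_k\le\sum_{k<n}d_k+O(1),\qquad
\sum_{k<n}\mathbf E\,\ell(c(k))\le I(s^{n-1};v^{n-1})+1.229\,n .$$

*Proof.* We adjust the multiplier in (4) by a virtual queue, a standard device in constrained optimization [13]. Choose $\mu>0$, set $M=\bar d+2/\mu$, and choose $\tau>0$, so that

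$$\mu\bar d+\tau M^2/2\le0.0005 .$$

Start with $Z_0=0$. At time $k$, put $\lambda_k=\mu+Z_k$. For each of the countably many values of $q^{k-1}$ with positive probability, apply Lemma 5 with $\lambda=\lambda_k$ to the conditional law of $(s(k),v(k))$. This defines $q(k)$, $c(k)$ and $\hat s(k)=\mathbf E[s(k)\mid q^k]$. Events of probability zero are encoded arbitrarily. Then set

$$e_k=m_k-d_k,\qquad Z_{k+1}=(Z_k+\tau e_k)^+ .$$

The numbers $e_k$ and $Z_k$ are deterministic. Averaging (4) over $q^{k-1}$ gives

$$\mathbf E\,\ell(c(k))\le I(q(k);v(k)\mid q^{k-1})+1.2285-\lambda_ke_k .\tag{5}$$

Each cell has length $\sqrt{\lambda_*/\lambda_k}$, so $m_k\le\lambda_*/(4\lambda_k)\le2/\lambda_k$. Hence $m_k\le2/\mu$ and $|e_k|\le M$. Also, $e_k\le0$ whenever $Z_k\ge2/\underline d$, and therefore $Z_k\le2/\underline d+\tau M$ for all $k$. Since $\tau\sum_{k<n}e_k\le Z_n$, the distortion bound follows.

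Summing $Z_{k+1}^2\le Z_k^2+2\tau Z_ke_k+\tau^2M^2$ gives $-\sum_{k<n}Z_ke_k\le n\tau M^2/2$. As $-e_k\le\bar d$, we obtain

$$-\sum_{k<n}\lambda_ke_k\le0.0005\,n .$$

Finally, the chain rule and data processing give

$$\sum_{k<n}I(q(k);v(k)\mid q^{k-1})\le I(q^{n-1};v^{n-1})\le I(s^{n-1};v^{n-1}).$$

Summing (5) completes the proof. ∎

We can now state the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $D\in(D_{\inf},\infty)$. Then $\mathcal I(D)<\infty$, and there is a deterministic stabilizing coding scheme with $J\le D$ and $\mathcal R<\mathcal I(D)+1.23$. Consequently,

$$\boxed{\ \mathcal I(D)\le\mathcal R(D)<\mathcal I(D)+1.23\ }$$

If the delay is constant, the scheme uses only nonempty words.

*Proof.* See Appendix E. ∎

To compare with [1], recall its auxiliary loop for a constant delay $h$. A channel $r=t+\eta$ adds independent white Gaussian noise of variance $\sigma_\eta^2$. Its input $t(k)$ is obtained from $(y^k,r^{k-1})$ by linear time-invariant (LTI) filtering, and $u(k)$ is obtained from $r^{k-h}$ in the same way. The filters have deterministic initial states.

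Let $\varphi'(D)$ be the infimum of the steady-state ratio $\sigma_t^2/\sigma_\eta^2$ over internally stable loops of this form with $\sigma_z^2\le D$. It is finite for $D>D_{\inf}(h)$, where $D_{\inf}(h)$ is the infimal variance under stabilizing LTI control with delay $h$. The upper bound of [1, Theorem 4] is $\frac12\log(1+\varphi'(D))$ plus approximately 1.254 bits.

**Corollary 1.** Consider the setting of [1]: scalar $u$ and $y$, no unstable hidden modes, zero-mean white Gaussian $w$, an independent Gaussian initial state, and constant delay $h$. For every $D>D_{\inf}(h)$, there is a deterministic stabilizing coding scheme with $J\le D$ and

$$\mathcal R<\tfrac12\log(1+\varphi'(D))+1.23 .$$

*Proof.* Each feasible auxiliary loop is a stabilizing policy with $J\le D$. In particular, $D_{\inf}\le D_{\inf}(h)$. Since $(\bar y,r^{k-1})$ determines $t(k)$,

$$I(\bar y;u^{n-1})\le I(\bar y;r^{n-1})\le\sum_{k<n}\tfrac12\log\Big(1+\frac{\operatorname{Var}t(k)}{\sigma_\eta^2}\Big).$$

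By (2), $\mathcal I(D)\le\frac12\log(1+\varphi'(D))$. Now apply Theorem 3. ∎

**Remark 1.** The scheme of [1] uses LTI filters and makes the loop strongly asymptotically wide-sense stationary. The present scheme is nonlinear and time-varying, and its memory may be unbounded. We prove bounded second moments and the average cost constraint for it, but not asymptotic stationarity.

Theorem 2 does not require $v$ to depend causally on $s$. It therefore also gives a comparison with block coding.

**Corollary 2.** Let $s$ be a stationary real source of finite variance, with quadratic rate-distortion function

$$R_s(D)=\lim_{N\to\infty}\frac1N\inf\Big\{I(s^{N-1};v^{N-1}):\sum_{k<N}\mathbf E(s(k)-v(k))^2\le ND\Big\}.$$

For every $D>0$, some deterministic zero-delay code has long-run average distortion at most $D$ and rate less than $R_s(D)+1.23$.

*Proof.* The function $R_s$ is finite and convex on $(0,\infty)$, hence continuous. For some $\epsilon>0$ and $N$, there is thus an $N$-block test channel with distortion at most $D-\epsilon$ and information less than $R_s(D)+0.001$ per sample.

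Generate $v$ by using this channel independently on successive blocks. The mutual information over $j$ blocks is at most $j$ times that of one block. Apply Theorem 2 with $d_k=\epsilon+\mathbf E(s(k)-v(k))^2$. ∎

## VI. Example

Fix a constant delay $h$ and consider

$$y(k)=w(k),\qquad z(k)=w(k-h)-u(k),\tag{6}$$

with $w(k)=0$ for $k<0$. A shift register realizes (6) in the form (1). Let $w(k)$, $k\ge0$, be i.i.d. with zero mean and unit variance, taking two values with probabilities $p$ and $1-p$. Then Assumption 1 holds and $D_{\inf}=0$.

**Proposition 1.** For the plant (6) and every $D>0$,

$$\mathcal R(D)-\mathcal I(D)\ge1-D-H_b(p).$$

Hence the constant 1.23 in Theorem 3 cannot be replaced by any number below 1, even when shared randomness and empty words are allowed.

*Proof.* The policy $u(k)=w(k-h)$ has $J=0$ and $I_\infty=H_b(p)$. Thus $\mathcal I(D)\le H_b(p)$.

For any coding scheme, let $G_k$ be the event that the prefix-free set at time $k$ contains the empty word, and so contains no other word. This event is determined by $(y_q^{k-1},\eta)$, which is independent of $w(k)$. On $G_k$, the input $u(k+h)$ is also determined by $(y_q^{k-1},\eta)$. Therefore

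$$\mathbf E\,z(k+h)^2\ge\Pr(G_k),\qquad\mathbf E\,\ell(y_q(k))\ge1-\Pr(G_k).$$

It follows that $\mathcal R+J\ge1$. For the last assertion, let $p$ and $D$ tend to zero. ∎

The example also shows that the Gaussian formula cannot replace $\mathcal I(D)$. For $p=1/2$, one bit per sample gives $J=0$. However, $\varphi'(D)$ depends only on second moments. The proof of Corollary 1 and the Gaussian rate-distortion function give $\frac12\log(1+\varphi'(D))\ge\frac12\log(1/D)$, which is unbounded as $D\to0$.

## VII. Conclusions

For stabilizable single-input linear plants with known bounded delays and a known disturbance law with bounded second moments, directed information determines the minimal average data rate to within 1.23 bits per sample. Shared randomness is not needed. The worst-case gap over this class lies between 1 and 1.23 bits, and its exact value remains open. The argument does not cover random delays that become known only during operation.

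## Appendix: Proofs

### A. Proof of Lemma 1

Let $M_\pi=\sup_k\mathbf E(|x^\pi(k)|^2+u^\pi(k)^2)$, and choose $\epsilon>0$ with $J(\pi)+\epsilon(1+M_\pi)\le D$. Introduce the augmented output

$$z_\epsilon=(z,\sqrt\epsilon\,x,\sqrt\epsilon\,u)=\tilde Cx+\tilde Du+\tilde Fw .$$

The form $|\tilde Cx+\tilde Du|^2$ is positive definite and $(A,B_2)$ is stabilizable. The associated discrete algebraic Riccati equation therefore has a stabilizing solution [14]. That is, there exist $X\succeq0$, $W>0$ and $K$ such that $A+B_2K$ has spectral radius below one and

$$|\tilde Cx+\tilde Du|^2+|Ax+B_2u|_X^2=|x|_X^2+W^2(u-Kx)^2\tag{7}$$

for all $x$ and $u$.

Put $\nu=W(u-Kx)$. Then

$$x(k+1)=(A+B_2K)x(k)+B_2W^{-1}\nu(k)+B_1w(k),$$

so a policy is stabilizing if and only if $\nu$ is bounded in $L^2$. Write $z_\epsilon=z_0+N*\nu$, where $z_0$ is the response when $\nu\equiv0$. The process $z_0$ depends only on $(x(0),w)$ and is bounded in $L^2$. The impulse response $N_j$ decays exponentially. Consequently,

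$$g(k)=\sum_{j\ge0}N_j^Tz_0(k+j)$$

is bounded in $L^2$ and does not depend on the policy.

Consider a stabilizing policy, and let $\chi$ be the state response to $\nu$ alone, with $\chi(0)=0$. Summing (7) along this response gives

$$\sum_{k<n}|(N*\nu)(k)|^2=\sum_{k<n}\nu(k)^2-|\chi(n)|_X^2 .$$

Since $\sum_jj|N_j|<\infty$, we also have

$$\sum_{k<n}\mathbf E\,z_0(k)^T(N*\nu)(k)=\sum_{k<n}\mathbf E\,\nu(k)g(k)+O(1).$$

These two identities yield

$$\sum_{k<n}\mathbf E|z_\epsilon(k)|^2=\sum_{k<n}\mathbf E\big[|z_0(k)|^2-g(k)^2+(\nu(k)+g(k))^2\big]+O(1).\tag{8}$$

Define

$$v=W\big(u-K(x-\bar x)\big),\qquad\zeta=WK\bar x-g,\qquad s(k)=\mathbf E[\zeta(k)\mid\bar y^{l_k}].$$

The variable $v$ has the stated form because $x(k)-\bar x(k)$ is linear in $u^{k-1}$. Moreover, $\nu+g=v-\zeta$.

Under any policy, $v(k)$ is a function of $(\bar y^{l_k},\eta)$, and $\mathbf E[\zeta(k)\mid\bar y^{l_k},\eta]=s(k)$. Thus, whenever $v(k)\in L^2$,

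$$\mathbf E(\nu(k)+g(k))^2=\mathbf E(v(k)-s(k))^2+\mathbf E(s(k)-\zeta(k))^2.\tag{9}$$

Applying (9) to $\pi$ shows that $d_k$ and the last term of (9) are bounded. That term does not depend on the policy.

Any policy satisfying (3) therefore has $\nu$ bounded in $L^2$, and so is stabilizing. Comparing it with $\pi$ through (8) and (9), we get

$$\sum_{k<n}\mathbf E|z_\epsilon(k)|^2\le\sum_{k<n}\mathbf E|z_\epsilon^\pi(k)|^2+n\epsilon+o(n).$$

Hence $J\le J(\pi)+\epsilon M_\pi+\epsilon\le D$. ∎

### B. Proof of Lemma 2

Write $p=p_{\max}(P)$ and $\kappa=\kappa(P)$.

*Case 1: $p>2/3$.* Give the most likely symbol the word 0. Encode any other symbol by 1 followed by a Shannon code for the conditional pmf of the remaining symbols. The mean length is at most

$$H(P)+2-p-H_b(p)=H(P)+\phi(p)+\tfrac12(2p-1).$$

Since $2p-1\le p^2\le\kappa$, the claim follows.

*Case 2: $p\le2/3$ and the support is finite.* We refine Gallager's telescoping argument [11]. Let the Huffman algorithm merge weights $a_i\le b_i$ at step $i$, so that $a_1\le b_1\le a_2\le b_2\le\cdots$. The mean length minus the entropy is

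$$\rho=\sum_i\rho_i,\qquad\rho_i=(a_i+b_i)\Big[1-H_b\Big(\frac{a_i}{a_i+b_i}\Big)\Big].$$

We show that $\rho\le\frac14+\frac12\kappa$. The inequality $H_b(t)\ge4t(1-t)$ gives

$$\rho_i\le\frac{(b_i-a_i)^2}{a_i+b_i}\le b_i-a_i.\tag{10}$$

Call a merge *balanced* if $b_i\le2a_i$. Convexity of $1-H_b$ on $[\frac13,\frac12]$ and the bound $1-H_b(\frac13)<\frac1{12}$ show that a balanced merge satisfies

$$\rho_i\le(b_i-a_i)/4.\tag{11}$$

If all merges are balanced, telescoping gives $\rho\le1/4$.

Otherwise, let $(a,b)$ be the last unbalanced merge. Every node created earlier has weight at most $2a<b$. At this step, all nodes except the one of weight $a$ are therefore original symbols, each of weight at least $b$. This merge is not the final one, since otherwise $p\ge b>2/3$.

By (10), the earlier merges contribute at most $a$ in total. The merge $(a,b)$ contributes at most

$$\frac{(b-a)^2}{a+b}=b-3a+\frac{4a^2}{a+b}\le b-\frac53a .$$

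The total up to and including this step is thus at most $b-\frac23a$.

Suppose that $b\le1/3$. All later merges are balanced, so the larger weight in the final merge is at most $2/3$. By (11), the later merges contribute at most $\frac14(\frac23-b)$. Also, $\kappa\ge b(1-a)\ge b-a$. Hence

$$\rho-\frac\kappa2\le\frac16+\frac b4-\frac a6\le\frac14 .$$

Suppose instead that $b>1/3$. Exactly three nodes are then present, with weights $a<b\le b'$. The final merge is balanced and contributes at most $\frac14(a+b'-b)$. Since $b=\frac12(1-a)-\frac12(b'-b)$, we obtain $\rho\le\frac12(1-a)$. Moreover,

$$\kappa\ge b^2+b'^2\ge\tfrac12(1-a)^2\ge\tfrac12-a .$$

Again $\rho-\kappa/2\le1/4$.

*Case 3: $p\le2/3$ and the support is infinite.* Merge all but finitely many symbols into one symbol of mass $t\le2/3$, and apply Case 2. Follow the word of the merged symbol by a Shannon code for its conditional pmf. The mean length is at most $H(P)+\frac12(\kappa+t^2)+\frac14+t$, and $t$ can be made arbitrarily small. ∎

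### C. Proof of Lemma 3

Define

$$\omega(\theta)=\log\sum_{j\in\mathbb Z}e^{-3j^2-6j\theta},\qquad|\theta|\le\tfrac12 .$$

*Step 1: a bound for one pmf.* Fix $\xi$, a real number $v$ and a point $r^*\in\xi+\mathbb Z$. Choose $\theta\in[-\frac12,\frac12)$ with $v+\theta\in\xi+\mathbb Z$. For a pmf $Q$ on $\xi+\mathbb Z$ with finite second moment, put

$$\Gamma(Q)=H(Q)-\lambda_*\sum_rQ(r)(r-v)^2 .$$

We claim that

$$\Gamma(Q)+\Phi(Q(r^*))\le\tfrac14-\lambda_*\theta^2+\max\{\omega(\theta),\tfrac14\}.\tag{12}$$

Gibbs' inequality gives

$$\Gamma(Q)\le\log\sum_je^{-3(j+\theta)^2}=\omega(\theta)-\lambda_*\theta^2.\tag{13}$$

This proves (12) when $\Phi(Q(r^*))=1/4$. If $Q(r^*)=1$, the left side of (12) is $\frac12-\lambda_*(r^*-v)^2\le\frac12-\lambda_*\theta^2$, so (12) holds as well.

In the remaining case, $2/3<Q(r^*)<1$ and $\Phi(Q(r^*))=\phi(Q(r^*))$. Let $Q_t$ place mass $t$ at $r^*$ and distribute the rest in the same proportions as $Q$. The function $t\mapsto\Gamma(Q_t)+\phi(t)$ is affine, because the terms $H_b(t)$ cancel. At $t=2/3$ it is bounded by the right side of (12), by (13) and $\phi(2/3)<1/4$. The endpoint $t=1$ was treated above. This proves (12).

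*Step 2: averaging.* Let $r^*$ be a most likely value of $Y_\xi$, and let $Q^{(v)}$ be the conditional pmf of $Y_\xi$ given $V=v$. Convexity of $\Phi$ gives

$$H(Y_\xi\mid V)+\Phi(p_{\max}(P_\xi))\le\mathbf E\big[H(Q^{(V)})+\Phi(Q^{(V)}(r^*))\big].$$

Apply (12), and then take $\xi$ uniform on $[0,1)$ and independent of $(S,V)$. Given $(S,V)$, both $Y_\xi-S$ and $\theta$ are uniform on $[-\frac12,\frac12]$. Hence

$$\mathbf E(Y_\xi-V)^2=\mathbf E(S-V)^2+\tfrac1{12},\qquad\mathbf E\,\theta^2=\tfrac1{12}.$$

The integral in the lemma is therefore at most

$$\lambda_*\mathbf E(S-V)^2+\frac14+\int_{-1/2}^{1/2}\omega(\theta)\,d\theta+\int_{-1/2}^{1/2}\Big(\frac14-\omega(\theta)\Big)^+d\theta.\tag{14}$$

*Step 3: the two integrals.* The Jacobi triple product identity states that

$$2^{\omega(\theta)}=\prod_{j\ge1}(1-e^{-6j})(1+e^{-6j+3-6\theta})(1+e^{-6j+3+6\theta}).$$

Taking logarithms and integrating, we find

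$$\ln2\int_{-1/2}^{1/2}\omega\,d\theta=\sum_{j\ge1}\ln(1-e^{-6j})+\frac13\int_0^\infty\ln(1+e^{-t})\,dt\le-e^{-6}+\frac{\pi^2}{36}.$$

The first integral in (14) is thus less than $0.3920$.

For the second, put $a=2e^{-3}$, $b=a/(1+a)<1/6$ and $t=18b\theta^2<1$. Keeping the terms $j=0,\pm1$ in the definition of $\omega$ gives

$$2^{\omega(\theta)}\ge1+a\cosh6\theta\ge(1+a)\Big(1+t+\frac{t^2}{6b}\Big)\ge(1+a)e^t,$$

where we used $e^t\le1+t+t^2$ on $[0,1]$. Hence $\omega(\theta)\ge0.1369+2.35\,\theta^2$, and the second integral is at most

$$\frac43\cdot\frac{0.1131^{3/2}}{\sqrt{2.35}}<0.0331 .$$

The constant in (14) is at most $0.25+0.3920+0.0331=0.6751$. ∎

### D. Proof of Lemma 4

Take $\xi$ uniform on $[0,1)$ and independent of $S$. Then $Y=Y_\xi=S+U$, where $U$ is uniform on $[-\frac12,\frac12]$ and independent of $S$. Let $(S',U')$ be an independent copy of $(S,U)$, and set

$$T=\min\{|S-S'|,1\},\qquad\alpha=\mathbf E[1-3T^2+2T^3].$$

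Given $S$ and $S'$, a uniformly shifted unit grid puts them in the same cell with probability $1-T$. Since $3T^2-2T^3\le\frac98T$,

$$\int_0^1\kappa(P_\xi)\,d\xi=1-\mathbf ET\le\frac19+\frac89\alpha.\tag{15}$$

Let $F$ be the distribution function of $Y$. It is continuous, so $F(Y)$ is uniform on $[0,1]$. Define

$$\psi(r)=r-\alpha\big(F(r)-\tfrac12\big).$$

The correction is a multiple of the Wilcoxon score from rank statistics; see [12].

For every real $t$, we have $\mathbf E[U\mathbf 1\{U\ge t\}]=\frac12(\frac14-t^2)^+$. Integrating first over $U$ and then over $U'$ gives

$$
\begin{aligned}
\mathbf E[UF(Y)]&=\mathbf E\big[U\mathbf 1\{U\ge U'+S'-S\}\big]\\
&=\mathbf E\int_{-1/2}^{1/2-T}\tfrac12\big(\tfrac14-t^2\big)\,dt=\frac\alpha{12}.
\end{aligned}
$$

It follows that

$$\mathbf E(S-\psi(Y))^2=\frac1{12}-2\alpha\cdot\frac{\alpha}{12}+\frac{\alpha^2}{12}=\frac{1-\alpha^2}{12}.\tag{16}$$

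By (15) and (16), the integral in the lemma is at most

$$\frac{\lambda_*}{12}+\frac1{18}+\frac49\alpha-\frac{\lambda_*}{12}\alpha^2\le\frac{\log e}4+\frac1{18}+\frac{16}{81}\ln2<0.5532,$$

where the first inequality maximizes the quadratic over $\alpha$. ∎

### E. Proof of Theorem 3

*Step 1: a policy with finite information rate.* Choose $D'\in(D_{\inf},D)$ and a stabilizing policy of cost below $D'$. Apply Lemma 1 at level $D'$. Define a policy $\pi_0$ by $v(k)=s(k)+\eta(k)$, where the $\eta(k)$ are i.i.d. zero-mean Gaussian with variance $\epsilon$. This policy satisfies (3), so it is stabilizing and $J(\pi_0)\le D'$.

Since $v(k)-Wu(k)$ is a function of $v^{k-1}$,

$$I(\bar y;u^{n-1})=\sum_{k<n}\big[\mathsf h(v(k)\mid v^{k-1})-\mathsf h(\eta(k))\big]\le\sum_{k<n}\tfrac12\log\frac{W^2\,\mathbf Eu(k)^2}{\epsilon}.$$

By (2) and stability, $I_\infty(\pi_0)<\infty$. In particular, $\mathcal I(D)<\infty$.

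*Step 2: a nearly optimal policy with cost below $D$.* Choose a stabilizing policy $\pi_1$ with $J(\pi_1)\le D$ and $I_\infty(\pi_1)<\mathcal I(D)+0.0005$. Let $\pi$ follow $\pi_0$ with probability $\beta$ and $\pi_1$ otherwise, according to one independent coin toss. This policy is stabilizing.

The coin is independent of $\bar y$, so conditioning on it cannot decrease $I(\bar y;u^{n-1})$. By (2),

$$I_\infty(\pi)\le\beta I_\infty(\pi_0)+(1-\beta)I_\infty(\pi_1).$$

For small $\beta>0$, we therefore have $J(\pi)<D$ and $I_\infty(\pi)<\mathcal I(D)+0.001$.

*Step 3: the coding scheme.* Apply Lemma 1 to $\pi$ at level $D$, and then apply Theorem 2 to the resulting $s$, $v^\pi$ and $d_k$.

The word $c(k)$ is a function of $s^k$, hence of $\bar y^{l_k}$. Let $y_q(i)$ be the concatenation, in increasing order of $k$, of all $c(k)$ with $l_k=i$. If there are none, $y_q(i)$ is empty. Words $c(k)$ with $l_k=-1$ are deterministic and need not be sent. For a constant delay, $y_q(i)=c(i+h)$, which is nonempty.

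The number of words in $y_q(i)$ is known in advance, and each belongs to a prefix-free set determined by its predecessors. Thus $y_q(i)$ belongs to a prefix-free set determined by the earlier words.

For $j\le k$ with $l_j\ge0$, the word $c(j)$ has arrived by time $k$, because $l_j\in\mathcal S_j$. The decoder can therefore set $v(k)=\hat s(k)$ and solve for $u(k)$. The encoder can reproduce these computations. At time $i$ it thus knows $u^{i-1}$ and recovers $\bar y^i$ from $y^i$. We have obtained a deterministic coding scheme.

*Step 4: cost and rate.* By Theorem 2, the scheme satisfies (3). It is therefore stabilizing and has $J\le D$.

The words sent before time $n$ contain only $c(k)$ with $k<n+h_{\max}$. For every $n$, data processing gives

$$I\big(s^{n-1};(v^\pi)^{n-1}\big)\le I\big(\bar y;(u^\pi)^{n-1}\big).$$

Theorem 2 and (2) now yield

$$\mathcal R\le I_\infty(\pi)+1.229<\mathcal I(D)+1.23 .$$

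The lower bound is Theorem 1. ∎
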